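# A Fluctuation Theory of Pauli Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error $\Delta\hat\rho$ of $N$-qubit Pauli tomography is often modelled by the Gaussian unitary ensemble (GUE). We ask how its spectrum varies between repetitions of the experiment, and find a different law. For the standard protocol with $S$ shots per setting, applied to the maximally mixed state or to a typical state of any spectrum, the Chebyshev modes of the eigenvalue density become independent Gaussians. Mode $k\ge2$ has $[1+3(-1/5)^k]^N$ times its GUE variance, so even modes are exponentially amplified and odd modes are exponentially suppressed. The trace distance obeys a central limit theorem with variance $\frac{32}{9\pi^2S}(14/15)^N$, which is exponentially larger than the GUE value $\frac{4}{\pi^2S}(5/6)^N$. These results hold for the actual measurement statistics once $8^N$ copies are used in total. We also prove that, at large shot counts, no state has a variance of smaller order than $(14/15)^N/S$, and that the GHZ state has an exponentially larger one.

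## I. Introduction

Quantum state tomography turns finitely many measurement outcomes into an estimate $\hat\rho'$ of a state $\hat\rho$. The error $\Delta\hat\rho=\hat\rho'-\hat\rho$ is a random matrix, and the usual figures of merit, such as the trace distance $\|\Delta\hat\rho\|_{\rm Tr}=\mathrm{Tr}|\Delta\hat\rho|$, are sums over its eigenvalues. To judge whether an observed discrepancy is explained by shot noise, one needs the spread of these sums as well as their mean.

Zhu and Englert [2] used random matrix theory to estimate the mean trace distance. Knips *et al.* [3] derived a semicircle law for Pauli tomography of the maximally mixed state, and Ref. [4] treats covariant measurements. Concentration bounds are given in Ref. [5], and nearly matching bounds on the sample complexity in Ref. [6]. These works do not determine the size of the fluctuations.

Keenan, Goold and Nico-Katz [1] proposed to compute the fluctuations by substituting a GUE matrix for $\Delta\hat\rho$. They considered a naïve protocol, which measures each Pauli string separately, and the standard qubit-wise commuting (QWC) protocol. For the latter they obtained $\mathrm{var}\|\Delta\hat\rho\|_{\rm Tr}\simeq\frac{4}{\pi^2S}(5/6)^N$ for all states.

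In this work we ask for the joint law of the spectral fluctuations, mode by mode, and find that it retains the product structure of the measurement. We confirm the variance formula of Ref. [1] for the naïve protocol. For the QWC protocol we show that it is too small by an exponential factor for every state.

The GUE fluctuation law is due to Johansson [7]. The closest rigorous result on sums of Pauli-type operators that we know of is the central limit theorem of Feng, Tian and Wei for the SYK model [8]. It isolates one dominant dilation mode, gives a degenerate limit for odd test functions, and does not cover $|x|$. Further modes of that model are studied by physical methods in Refs. [9, 10], and Ref. [9] expands the spectral correlations in eigenmodes of an averaging map. For matrices with independent entries, the powers of the variance profile play the same role [11]. Our Eq. (6) has this form.

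Section II fixes the setting. In Sec. III we prove a variance formula for Gaussian Pauli sums with arbitrary weights, and in Sec. IV we carry it over to tomography. Section V contains the main results: the law of all modes (Theorem 7), the law of the trace distance (Theorem 8), and the lower bound for every state (Theorem 9).

## II. Motivation

Let $D=2^N$. For a Pauli string $P$, let $w(P)$ be its weight and $c_P=\mathrm{Tr}(\hat\rho P)$, so that $\sum_Pc_P^2=D\,\mathrm{Tr}\hat\rho^2\le D$. Write
$$\tau=\mathrm{Tr}/D,\qquad \langle A,B\rangle=\tau(A^\dagger B),\qquad \|A\|_2^2=\langle A,A\rangle .$$
The Pauli strings are an orthonormal basis of the Hermitian matrices, and covariances are operators on this space. For such operators, $\mathrm{tr}$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the trace, operator norm and Frobenius norm. Limits are taken as $N\to\infty$, and $c,C>0$ denote constants independent of $N$, $S$ and $\hat\rho$.

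The QWC protocol takes $S$ shots in each of the $3^N$ Pauli bases, using $n=3^NS$ copies. It estimates each $c_P$ by averaging over all compatible shots. If shot $i$ has axes $a_j\in\{1,2,3\}$ and outcomes $x_j=\pm1$, put
$$B_i=\bigotimes_{j=1}^N\frac{I+3x_j\sigma_{a_j}}{\sqrt{10}},\qquad\|B_i\|_2=1 .$$
Then $\hat\rho'=(5/2)^{N/2}n^{-1}\sum_iB_i$. We rescale by the Wigner radius $R=2(5/6)^{N/2}/\sqrt S$ of Refs. [1, 3]:
$$H=\frac2R\Delta\hat\rho=\sum_{i=1}^nZ_i,\qquad Z_i=\frac{B_i-\mathbb EB_i}{\sqrt n}.\tag{1}$$
Thus
$$S\,\mathrm{var}\|\Delta\hat\rho\|_{\rm Tr}=(5/6)^N\,\mathrm{var}\,\mathrm{Tr}|H|=(10/3)^N\,\mathrm{var}\,\tau|H|.\tag{2}$$
Let $\Sigma$ be the covariance of $H$, which does not depend on $S$. Let $H_G$ be the centred Gaussian matrix with this covariance.

For $\hat\rho=I/D$, the coefficients of the strings $P\ne I$ in $H$ are uncorrelated, with variances
$$p_0(P)=3^{w(P)}/10^N.\tag{3}$$
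These are far from uniform. The coupling to the GUE used in Ref. [1] replaces $\sqrt{p_0(P)}$ by $1/D$, and the correlation between the two matrices is $\sum_P\sqrt{p_0(P)}/D\approx0.98^N$. Their difference is therefore as large as the matrices themselves. Also $\sum_Pp_0(P)^2=0.28^N$, against $0.25^N$ for uniform weights, so a discrepancy is already visible in the variance of $\tau H_G^2$.

We repeatedly use the Gaussian Poincaré inequality $\mathrm{var}\,F(g)\le\mathbb E|\nabla F(g)|^2$ and the bound $\|h(A)-h(B)\|_2\le\mathrm{Lip}(h)\|A-B\|_2$ for Hermitian $A,B$. For a Gaussian matrix $A$ with covariance $\Theta$, they give
$$\|\mathrm{Cov}[h(A)]\|\le\|\Theta\|\,\mathrm{Lip}(h)^2.\tag{4}$$

## III. Weighted Gaussian Sums in the Pauli Basis

Let $p$ be any probability distribution on Pauli strings, and put $H_p=\sum_P\sqrt{p(P)}\,g_PP$ with independent standard Gaussians $g_P$. Uniform $p$ gives the GUE. Define $\chi(P,Q)=\pm1$ by $QPQ=\chi(P,Q)P$, and set
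$$\lambda(Q)=\sum_Pp(P)\chi(P,Q),\qquad\Lambda_k=\sum_Q\lambda(Q)^k,\qquad\epsilon=\|p\|_\infty\|\lambda\|_1.\tag{5}$$
The $\lambda(Q)$ are the eigenvalues of the Pauli channel with weights $p$. By Fourier inversion, $\Lambda_k/D^2$ is the probability that a product of $k$ independent samples of $p$ is proportional to $I$. Hence $0\le\Lambda_k\le D^2\|p\|_\infty$.

For a test function with $f(2\cos\theta)=a_0/2+\sum_{k\ge1}a_k\cos k\theta$, define
$$\mathcal V(f)=\frac14\sum_{k\ge1}k\,a_k^2\,\Lambda_k.\tag{6}$$
Then $\sqrt{\mathcal V}$ is a seminorm, and the GUE variance [7] is the case $\Lambda_k=1$. To compare $\mathrm{var}\,\mathrm{Tr}f(H_p)$ with $\mathcal V(f)$, we first express it through single traces.

**Theorem 1.** *Let $H_p'$ be an independent copy of $H_p$, and let $H_{Q,t}=Q(tH_p+\sqrt{1-t^2}H_p')Q$. If $f'$ is bounded and Lipschitz, then*
$$\mathrm{var}\,\mathrm{Tr}f(H_p)=\sum_Q\lambda(Q)\int_0^1\mathbb E\,\tau\big[f'(H_p)f'(H_{Q,t})\big]\,dt .$$

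*Proof.* Apply the Gaussian identity
$$\mathrm{var}\,F(g)=\int_0^1\mathbb E\,\nabla F(g)\cdot\nabla F(tg+\sqrt{1-t^2}g')\,dt$$
to $F=\mathrm{Tr}f(H_p)$, for which $\partial_PF=D\sqrt{p(P)}\,\tau(Pf'(H_p))$. Insert $p(P)=D^{-2}\sum_Q\lambda(Q)\chi(P,Q)$ and use $\sum_P\chi(P,Q)\tau(PA)\tau(PB)=\tau(AQBQ)$. ∎

We evaluate these traces by integration by parts and the Poincaré inequality, as for the classical ensembles [12]. Let $m(z)$ be the root of $z=m+1/m$ with $|m|<1$. It is the average of $(z-x)^{-1}$ over the semicircle law on $[-2,2]$.

**Theorem 2.** *For nonreal $z_1,z_2$, put $m_j=m(z_j)$, $y_j=|\mathrm{Im}\,z_j|$ and $y=\min(1,y_1,y_2)$. Let $G_1=(z_1-H_p)^{-1}$ and $G_2=(z_2-H_{Q,t})^{-1}$. Then $|\mathbb E\tau G_j-m_j|\le C\epsilon y_j^{-\alpha}$ and*
$$\int_0^1\left|\mathbb E\tau(G_1G_2)-\frac{m_1m_2}{1-t\lambda(Q)m_1m_2}\right|dt\le\frac{C\epsilon\log(2/y)}{y^\alpha y_1y_2}.\tag{7}$$
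*Here $\alpha=5$ in general, and $\alpha=4$ if $z_1,z_2$ are purely imaginary.*

*Proof.* Let $A,B\in\{G_1,G_2,G_1G_2\}$. As a function of the underlying Gaussians, $A$ is Lipschitz in $\|\cdot\|_2$ with constant $\|p\|_\infty^{1/2}\ell_A$, where $\ell_{G_j}=y_j^{-2}$ and $\ell_{G_1G_2}=2/(yy_1y_2)$. The joint law of $(H_p,H_{Q,t})$ is invariant under Pauli conjugation, so $\mathbb E\tau(PA)=0$ for $P\ne I$. For any string $Q'$, the Poincaré inequality therefore gives
$$\begin{aligned}\sum_Pp(P)\chi(P,Q')\,\mathbb E\tau(PAPB)&=\sum_P\lambda(Q'P)\,\mathbb E[\tau(PA)\tau(PB)]\\&=\lambda(Q')\,\mathbb E\tau A\;\mathbb E\tau B+O(\epsilon\ell_A\ell_B),\end{aligned}\tag{8}$$
where the phase of $Q'P$ is ignored.

Put $\gamma_j=\mathbb E\tau G_j$, $\Psi=\mathbb E\tau(G_1G_2)$ and $\kappa=t\lambda(Q)$. We have $z_1G_1=I+H_pG_1$ and
$$\partial_PG_1=\sqrt{p(P)}\,G_1PG_1,\qquad\partial_PG_2=t\chi(P,Q)\sqrt{p(P)}\,G_2PG_2 .$$
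Note also that $H_{Q,t}$ has the law of $H_p$. Gaussian integration by parts and (8) yield
$$z_j\gamma_j=1+\gamma_j^2+O(\epsilon y_j^{-4}),\qquad z_1\Psi=\gamma_2+(\gamma_1+\kappa\gamma_2)\Psi+O\Big(\frac{\epsilon}{y^3y_1y_2}\Big).$$

The first equation says $(\gamma_j-m_j)(z_j-m_j-\gamma_j)=O(\epsilon y_j^{-4})$. The imaginary parts of $z_j$, $-m_j$ and $-\gamma_j$ have the same sign, so the second factor has modulus at least $y_j$. On the imaginary axis its modulus is at least $|z_j-m_j|=1/|m_j|\ge1$. This proves the first claim.

Multiply the second equation by $m_1$ and replace each $\gamma_j$ by $m_j$. Since $|\Psi|\le1/(y_1y_2)$ and $|m_1|\le\min(1,1/y_1)$,
$$(1-\kappa m_1m_2)\Psi=m_1m_2+O\Big(\frac{\epsilon}{y^\alpha y_1y_2}\Big).$$
Finally, $|1-\kappa m_1m_2|\ge1-t|m_1|$, and $y_1\le|m_1|^{-1}-|m_1|$ implies $1-|m_1|\ge y/3$. Integration in $t$ gives (7). ∎

To treat the trace norm, fix $0<\eta\le1/2$ and split $|x|=f_\eta(x)+r_\eta(x)$, where $f_\eta(0)=0$ and
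$$f_\eta'(x)=\frac2\pi\int_\eta^{1/\eta}\frac{x\,dy}{x^2+y^2}=\frac2\pi\int_0^\infty\frac{e^{-\eta\xi}-e^{-\xi/\eta}}{\xi}\sin(\xi x)\,d\xi.\tag{9}$$
For $x\ne0$ we have $r_\eta'(x)=\frac2\pi[\arctan(\eta/x)+\arctan(\eta x)]$, and we set $r_\eta'(0)=0$. Thus
$$|r_\eta'|\le1,\qquad r_\eta'(x)^2\le4u_\eta(x)+2\eta^2x^2,\qquad u_\eta(x):=\frac{\eta^2}{x^2+\eta^2}.\tag{10}$$

**Theorem 3.** *(a) If $f\in C^9$ is supported in $[-3,3]$, then*
$$|\mathrm{var}\,\mathrm{Tr}f(H_p)-\mathcal V(f)|\le C\epsilon\|\lambda\|_1\|f\|_{C^9}^2 .$$
*(b) For the smoothed absolute value,*
$$|\mathrm{var}\,\mathrm{Tr}f_\eta(H_p)-\mathcal V(f_\eta)|\le C\epsilon\|\lambda\|_1\eta^{-4}\log^3(1/\eta).$$
*(c) If $\epsilon\le\eta^4$, then $\mathbb E\tau u_\eta(H_p)\le C\eta$, and both $\mathrm{var}\,\mathrm{Tr}\,r_\eta(H_p)$ and $\mathcal V(r_\eta)$ are at most $CD^2\|p\|_\infty\eta$.*

*Proof.* In (a) and (b) we can write $f'(x)=\int(z-x)^{-1}\nu(dz)$. In (a), the Helffer–Sjöstrand formula, with an almost analytic extension of order seven, gives $|\nu|(dz)\le C\|f\|_{C^9}|\mathrm{Im}\,z|^7d^2z$ on $[-3,3]\times[-1,1]$. In (b), $\nu$ is $-1/\pi$ times length measure on $\{iy:\eta\le|y|\le1/\eta\}$.

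The Chebyshev polynomials $U_{k-1}(x/2)$ are orthonormal for the semicircle law. On $[-2,2]$,
$$(z-x)^{-1}=\sum_{k\ge1}m(z)^kU_{k-1}(x/2),\qquad f'(x)=\sum_{k\ge1}\tfrac12ka_kU_{k-1}(x/2).$$
Hence $\int m^kd\nu=ka_k/2$. Integrate (7) against $\nu\otimes\nu$ and apply Theorem 1. The main term is
$$\sum_Q\lambda(Q)\int_0^1\sum_{k\ge1}(t\lambda(Q))^{k-1}\frac{k^2a_k^2}4\,dt=\mathcal V(f),$$
and the right side of (7) integrates to the stated errors.

For (c), Theorem 2 gives $\mathbb E\tau u_\eta(H_p)=\eta\,|\mathrm{Im}\,\mathbb E\tau(i\eta-H_p)^{-1}|\le C\eta$. By the Poincaré inequality,
$$\mathrm{var}\,\mathrm{Tr}\,r_\eta(H_p)\le D^2\|p\|_\infty\,\mathbb E\tau\big[r_\eta'(H_p)^2\big],$$
and (10) applies. Likewise $\mathcal V(r_\eta)\le D^2\|p\|_\infty\sum_kk^2a_k^2/4$. The last sum is the semicircle average of $(r_\eta')^2$, which is $O(\eta)$. ∎

The function $|x|$ has $a_{2j}=\frac8\pi\frac{(-1)^{j-1}}{4j^2-1}$ and no odd coefficients. Therefore
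$$\mathcal V(|\cdot|)=\frac{32}{\pi^2}\sum_{j\ge1}\frac{j\,\Lambda_{2j}}{(4j^2-1)^2},\tag{11}$$
which equals $4/\pi^2$ for the GUE.

## IV. Reconstruction Error as a Weighted Pauli Sum

### A. Naïve tomographic protocol

Here each string receives its own $S$ shots. The coefficients of $\Delta\hat\rho$ are independent, with variances $(1-c_P^2)/(SD^2)$.

**Theorem 4.** *For the naïve protocol, in the Gaussian approximation of Ref. [1], $S\,\mathrm{var}\|\Delta\hat\rho\|_{\rm Tr}\to4/\pi^2$ uniformly over all states.*

*Proof.* Up to a deterministic factor $1+O(1/D)$, the matrix $\sqrt S\Delta\hat\rho$ is $H_p$ with
$$p(P)=\frac{1-c_P^2}{D^2-D\,\mathrm{Tr}\hat\rho^2}\le\frac2{D^2}.$$
For $Q\ne I$ we get $\lambda(Q)=-\mathrm{Tr}(\hat\rho Q\hat\rho Q)/(D-\mathrm{Tr}\hat\rho^2)$. The numbers $\mathrm{Tr}(\hat\rho Q\hat\rho Q)$ lie in $[0,1]$ and sum to $D$. Thus $\|\lambda\|_1\le3$, and $\Lambda_k=1+O(1/D)$ uniformly for $k\ge2$. Apply Theorem 3(b,c) with $\eta=D^{-1/4}$, and then (11). ∎

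### B. QWC tomographic protocol

From now on $p=p_0$. We write $H_0=H_{p_0}$ and $\Sigma_0=\mathrm{diag}(p_0)$. Computing qubit by qubit gives $\lambda(Q)=(-1/5)^{w(Q)}$, and so
$$\Lambda_k=\big[1+3(-1/5)^k\big]^N,\qquad\|p_0\|_\infty=0.3^N,\qquad\epsilon=0.48^N,\qquad\epsilon\|\lambda\|_1=0.768^N.\tag{12}$$
Among $k\ge2$, the largest value is $\Lambda_2=1.12^N$ and the smallest is $\Lambda_3=0.976^N$. The error in Theorem 3(a) is exponentially smaller than both.

Call a state **flat** if $|c_P|\le(3/4)^N$ for all $P\ne I$. The maximally mixed state is flat, and so is a typical state of any given spectrum. Indeed, for a Haar-random pure state, $c_P$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{D+1}$, so $\mathbb Ee^{tc_P}\le e^{t^2/(2D)}$. By convexity the same bound holds for a Haar-random rotation of any state. That rotation is therefore flat with probability at least $1-2\cdot4^N\exp[-\frac12(9/8)^N]$.

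**Theorem 5.** *For every state, $\mathrm{tr}\,\Sigma\le1$ and $\|\Sigma\|\le[(2+\sqrt2)/10]^N$. For flat states,*
$$\|\Sigma\|\le2\cdot0.3^N,\qquad b:=\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_F^2\le4\cdot0.7875^N.$$

*Proof.* Write $\Sigma=\tilde\Sigma-\Gamma$, where
$$\tilde\Sigma=\frac1n\sum_i\mathbb E|B_i\rangle\langle B_i|,\qquad\Gamma=\frac1n\sum_i|\mathbb EB_i\rangle\langle\mathbb EB_i|\succeq0 .$$
A fraction $3^{-w(P)}$ of the shots is compatible with $P$. Hence
$$\tilde\Sigma_{PP}=p_0(P),\qquad\Gamma_{PP}=p_0(P)c_P^2,\qquad\mathrm{tr}\,\Gamma\le0.6^N.\tag{13}$$
Moreover $\tilde\Sigma=\Phi^{\otimes N}(\hat\rho)$, where $\Phi$ is the corresponding one-qubit map. For a qubit state $\omega$ with Bloch vector $\vec r$, in the basis $e_0,\dots,e_3$ of Pauli matrices,
$$\Phi(\omega)=\phi_0+\sum_{a=1}^3r_a\phi_a,\qquad\phi_0=\frac{\mathrm{diag}(1,3,3,3)}{10},\qquad\phi_a=\frac{e_0e_a^{\top}+e_ae_0^{\top}}{10}.\tag{14}$$
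Thus $\tilde\Sigma=\sum_Pc_P\phi_P$, where $\phi_P$ is the tensor product of the $\phi_a$ indexed by $P$.

The largest eigenvalue of $\Phi(\omega)$ is at most $s_*=(2+\sqrt2)/10$. Condition on the axis and outcome of the first qubit, whose reduced state is $\hat\rho_1$. Induction on $N$ gives
$$\Phi^{\otimes N}(\hat\rho)\preceq s_*^{N-1}\,\Phi(\hat\rho_1)\otimes I\preceq s_*^NI .$$
This is a special case of King's multiplicativity theorem for entanglement-breaking maps [13].

Now let $\hat\rho$ be flat. The $\phi_a$ have nonnegative entries and $\|\phi_0+\dots+\phi_3\|=2/5$. Hence $\|\tilde\Sigma-\Sigma_0\|\le(3/4)^N(2/5)^N=0.3^N$.

Use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ in the eigenbases of $\tilde\Sigma$ and $\Sigma_0$. The $4\times4$ matrix $\mathrm{tr}(\phi_a\phi_0^{-1}\phi_{a'})$ equals $\mathrm{diag}(1,\frac2{15},\frac2{15},\frac2{15})$, so
$$\|\tilde\Sigma^{1/2}-\Sigma_0^{1/2}\|_F^2\le\|(\tilde\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_F^2=\sum_{P\ne I}c_P^2\Big(\frac2{15}\Big)^{w(P)}\le\Big(\frac9{16}\cdot\frac75\Big)^N.$$
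The Powers–Størmer inequality [14] gives $\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le\mathrm{tr}\,\Gamma$. The bound on $b$ follows. ∎

We can now remove both the restriction to $H_0$ and the Gaussian approximation. For a real function with $f'(x)=\int e^{i\xi x}\zeta(\xi)\,d\xi$, put $M_j=M_j(f)=\int|\xi|^{j-1}|\zeta(\xi)|\,d\xi$. Then $\|f^{(j)}\|_\infty\le M_j$.

**Theorem 6.** *Let $\hat\rho$ be flat and $n\ge8^N$. Let $f=f_N$ satisfy $M_j\le1.08^{(j-1)N}e^{o(N)}$ for $j=1,2,3$. Suppose that $v=\mathrm{var}\,\tau f(H_0)$ satisfies*
$$v\ge c\,0.244^N,\qquad M_2^2\,0.23625^N=o(v).$$
*Then $\mathrm{var}\,\tau f(H)=(1+o(1))v$, and $[\tau f(H)-\mathbb E\tau f(H)]/\sqrt v$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Couple $H_G=\Sigma^{1/2}g$ and $H_0=\Sigma_0^{1/2}g$, so that $\mathbb E\|H_G-H_0\|_2^2=b$. The gradient in $g$ of $\tau f(H_G)-\tau f(H_0)$ is
$$\Sigma^{1/2}\big[f'(H_G)-f'(H_0)\big]+(\Sigma^{1/2}-\Sigma_0^{1/2})f'(H_0).$$
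The first term has mean square at most $\|\Sigma\|M_2^2b$. By (4), the centred part of the second has mean square at most $0.3^NM_2^2b$. Its mean has squared norm at most $M_1^2\,10^{-N}$, because $\mathbb Ef'(H_0)$ is a multiple of $I$ and $\Sigma$ annihilates $I$. Since $0.3\times0.7875=0.23625$, the Poincaré inequality shows that the difference has variance $o(v)$. Thus $\mathrm{var}\,\tau f(H_G)=(1+o(1))v$.

Chatterjee's inequality [15, Theorem 2.2] applies to a $C^2$ function $F$ of a standard Gaussian vector with $\mathbb EF^4<\infty$. It bounds the total variation distance between $F$ and the Gaussian of the same mean and variance by
$$2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\mathrm{var}\,F .$$
For $F=\tau f(H_G)$ this is at most $C\|\Sigma\|^{3/2}M_1M_2/v$, which tends to zero because $0.3^{3/2}\times1.08<0.18$.

Appendix A shows that replacing $H_G$ by $H$ changes the mean, second moment and characteristic function of the normalized statistic by $o(1)$. ∎

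## V. Results

All statements in this section concern the actual outcomes of the QWC protocol.

### A. The joint law of the spectral modes

For $k\ge2$, let $\psi_k$ be the polynomial with $\psi_k(2\cos\theta)=2\cos k\theta$, cut off smoothly within distance $k^{-2}$ outside $[-2,2]$. This can be done with $\|\psi_k\|_{C^9}\le Ck^{18}$. For the GUE, $\mathrm{var}\,\mathrm{Tr}\,\psi_k\to k$.

**Theorem 7.** *Let $\hat\rho$ be flat and $n\ge8^N$. Let $f=f_N$ be supported in $[-3,3]$, with $\|f\|_{C^9}\le e^{o(N)}$ and $\mathcal V(f)\ge c\,0.976^N$. The last condition holds for every fixed $f$ that is not affine on $[-2,2]$. Then $\mathrm{Tr}f(H)$ is asymptotically Gaussian, and*
$$\mathrm{var}\,\mathrm{Tr}f(H)=(1+o(1))\,\frac14\sum_{k\ge1}k\,a_k^2\big[1+3(-1/5)^k\big]^N.$$
*In particular, any fixed number of distinct modes $\mathrm{Tr}\,\psi_k(H)$ with $2\le k\le e^{o(N)}$ are asymptotically independent Gaussians, with variances $(1+o(1))\,k\,[1+3(-1/5)^k]^N$.*

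*Proof.* Theorem 3(a) and (12) give $\mathrm{var}\,\tau f(H_0)=(1+o(1))\mathcal V(f)/D^2\ge c\,0.244^N$. Since $M_j\le C\|f\|_{C^9}$ for $j\le3$, Theorem 6 applies.

For the joint law, take $f=0.976^{N/2}\sum_k\theta_k\psi_k/\sqrt{k\Lambda_k}$, with a fixed nonzero real vector $\theta$. It has $\mathcal V(f)=0.976^N|\theta|^2$ and $\|f\|_{C^9}\le e^{o(N)}$. The first part and the Cramér–Wold theorem finish the proof. ∎

The second mode thus has $1.12^N$ times its GUE variance, and the third has $0.976^N$ times its GUE variance. For any fixed odd $f$ covered by the theorem, the variance of the unnormalized sum $\mathrm{Tr}f(H)$ tends to zero. If $N5^{-k}\to a$, the ratio to the GUE variance tends to $e^{3a}$ along even $k$ and to $e^{-3a}$ along odd $k$. The GUE variance is recovered when $k-\log_5N\to\infty$.

### B. The law of the trace distance

**Theorem 8.** *Let $\hat\rho$ be flat and $n\ge8^N$. Then $\|\Delta\hat\rho\|_{\rm Tr}$, centred and divided by its standard deviation, converges in law to $\mathcal N(0,1)$. Moreover*
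$$\mathrm{var}\|\Delta\hat\rho\|_{\rm Tr}=(1+o(1))\,\frac{32}{9\pi^2S}\Big(\frac{14}{15}\Big)^N.\tag{15}$$

*Proof.* Take $\eta=1.08^{-N}$. By (11) and (12), $\mathcal V(|\cdot|)=(1+o(1))\frac{32}{9\pi^2}1.12^N$. Both $1.2/1.08$ and $0.768\times1.08^4$ are less than $1.12$, so Theorem 3(b,c) gives
$$\mathrm{var}\,\tau f_\eta(H_0)=(1+o(1))\tfrac{32}{9\pi^2}\,0.28^N.$$
By (9), $f_\eta$ has $M_1\le CN$, $M_2\le C/\eta$ and $M_3\le C/\eta^2$. Since $0.23625\times1.08^2<0.276$, Theorem 6 applies to $f_\eta$. In view of (2), it remains to prove that $\mathrm{var}\,\tau r_\eta(H)=o(0.28^N)$.

We first bound the spectral mass near zero. The function $\sqrt{u_\eta}$ is $1/\eta$-Lipschitz, so
$$\mathbb E\tau u_\eta(H_G)\le2\,\mathbb E\tau u_\eta(H_0)+2b/\eta^2\le C\eta .$$
Here we used Theorem 3(c) and $0.7875\times1.08^3<1$. Since $M_3(u_\eta)=6\eta^{-3}$, Eq. (A2) of the Appendix shows that passing to $H$ adds $O(0.51^N)$. By (10), $\mathbb E\|r_\eta'(H)\|_2^2\le C\eta$.

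Let $H^{(i)}$ be obtained by resampling shot $i$. Put $d_i=H-H^{(i)}$, so that $\|d_i\|_2^2\le4/n$. The function $r_\eta(x)+M_2(f_\eta)x^2/2$ is convex, and therefore
$$\tau r_\eta(H)-\tau r_\eta(H^{(i)})\le\langle r_\eta'(H),d_i\rangle+\frac C{\eta n}.$$
The Efron–Stein inequality $\mathrm{var}\,F\le\sum_i\mathbb E(F-F^{(i)})_+^2$ [16] gives
$$\mathrm{var}\,\tau r_\eta(H)\le2\,\mathbb E\big[\|\hat\Sigma\|\,\|r_\eta'(H)\|_2^2\big]+\frac C{\eta^2n},\qquad\hat\Sigma=\sum_i|d_i\rangle\langle d_i| .$$

For a sum $\hat\Sigma$ of independent positive $d\times d$ matrices of norm at most $L$, the matrix Chernoff bound [17] reads
$$\mathbb P(\|\hat\Sigma\|\ge x)\le d\,(e\|\mathbb E\hat\Sigma\|/x)^{x/L}\qquad\text{for }x\ge e\|\mathbb E\hat\Sigma\| .$$
Here $d=D^2$, $L=4/n$ and $\mathbb E\hat\Sigma=2\Sigma$. So $\|\hat\Sigma\|\le24\cdot0.3^N$ except with probability at most $D^2\,2^{-6\cdot2.4^N}$. On the exceptional event we use $\|\hat\Sigma\|\le4$ and $|r_\eta'|\le1$. We conclude that
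$$\mathrm{var}\,\tau r_\eta(H)\le C(0.3/1.08)^N+C(1.08^2/8)^N=o(0.28^N).\qquad∎$$

The variance (15) exceeds the GUE value by the factor $\frac89(28/25)^N$. This factor is below three for $N\le10$, so it is easy to miss in small simulations. The condition $n\ge8^N$ covers the whole regime in which the error scale $\sqrt{10^N/n}$ stays bounded.

### C. A lower bound for every state

For a general state, $\Sigma$ need not be close to $\Sigma_0$. The next proof needs no information about the limiting spectrum, and relies on the convexity of the trace norm.

**Theorem 9.** *Let $S\ge8^N$. Uniformly over all states,*
$$\mathrm{var}\|\Delta\hat\rho\|_{\rm Tr}\ge\frac{1-o(1)}{8S}\Big(\frac{14}{15}\Big)^N.\tag{16}$$
*If $\langle0^N|\hat\rho|0^N\rangle\ge1/2$, as for the GHZ state, then for large $N$*
$$\mathrm{var}\|\Delta\hat\rho\|_{\rm Tr}\ge\frac cS\Big(\frac{75}{79}\Big)^N.\tag{17}$$

*Proof.* We reduce to $H_G$, choose a quadratic form adapted to the state, and bound its covariance with the trace norm from below.

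*Step 1: Gaussian reduction.* Zhai [18, Theorem 1.1] considers $S$ i.i.d. centred vectors in $\mathbb R^d$ of norm at most $\beta$. Their sum divided by $\sqrt S$ is within Wasserstein-2 distance $5\sqrt d\,\beta(1+\log S)/\sqrt S$ of the Gaussian with the same covariance. Apply this to each setting, with $d=D$ and $\beta=2$. Choosing the couplings independently gives
$$\mathbb E\|H-H_G\|_2^2\le100D(1+\log S)^2/S=o(0.28^N).$$
Since $A\mapsto\tau|A|$ is 1-Lipschitz in $\|\cdot\|_2$, it suffices to bound $\mathrm{var}\,\tau|H_G|$.

*Step 2: the quadratic form.* Fix $0<\delta\le1$ and put $W=\mathbb E|H_G|+\delta I$. Let $K$ be the inverse of the map $A\mapsto WA+AW$, so that $\|K\|\le1/(2\delta)$. Put
$$J=\Sigma K\Sigma,\qquad T=\mathrm{tr}(KJ)=\tfrac12\mathrm{var}\langle H_G,KH_G\rangle .$$
For $\Theta\succeq0$, let $\mathcal E_\Theta(M)=\mathbb E[AMA]$, where $A$ is a centred Gaussian matrix with covariance $\Theta$. The Cauchy–Schwarz inequality gives
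$$(\mathrm{tr}\,\Sigma\Theta)^2\le T\,\mathrm{tr}\big[(K^{-1}\Theta)^2\big]\le T\,\mathrm{tr}(K^{-2}\Theta^2)\le4T\,\tau\big[W^2\mathcal E_{\Theta^2}(I)\big].\tag{18}$$
Take $\Theta=\Sigma_0$. By (13), $\mathrm{tr}\,\Sigma\Sigma_0\ge0.28^N-0.18^N$. Also $\mathcal E_{\Sigma_0^2}(I)=0.28^NI$ and $\|W\|_2\le1+\delta$. Hence
$$T\ge\frac{1-o(1)}{4(1+\delta)^2}\,0.28^N.\tag{19}$$

*Step 3: decoupling.* Put $s=[(2+\sqrt2)/10]^N$, so that $\|\Sigma\|\le s$ by Theorem 5. Let $H_G'$ be an independent copy of $H_G$. Define positive measures $\mu_\Theta,\mu_\Theta'$ on $\mathbb R^2$ by
$$\int h_1(x)h_2(y)\,d\mu_\Theta=\mathbb E\langle h_1(H_G),\mathcal E_\Theta h_2(H_G)\rangle,$$
$$\int h_1(x)h_2(y)\,d\mu'_\Theta=\mathbb E\langle h_1(H_G),\mathcal E_\Theta h_2(H_G')\rangle .$$
Both are symmetric in $x,y$, and $\mu'_\Theta$ is also invariant under $y\mapsto-y$. Expanding $\Theta$ in an orthonormal eigenbasis shows that $\|\mathcal E_\Theta\|_F=D\|\Theta\|_F$. By (4) and Cauchy–Schwarz,
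$$\Big|\int h_1(x)h_2(y)\,d(\mu_\Theta-\mu'_\Theta)\Big|\le\|h_1\|_\infty\,\mathrm{Lip}(h_2)\,D\sqrt s\,\|\Theta\|_F.\tag{20}$$

Now set $\eta=0.88^N$, $u=u_\eta$ and $q(x)=\eta x/(x^2+\eta^2)$. Gaussian integration by parts gives
$$\eta\ge\mathbb E\tau[H_G\,q(H_G)]=\int\frac{q(x)-q(y)}{x-y}\,d\mu_\Sigma=\frac1\eta\int\big[u(x)u(y)-q(x)q(y)\big]\,d\mu_\Sigma .$$
Both $u$ and $q$ are bounded by one and $1/\eta$-Lipschitz, and $q$ is odd. Since $\|\Sigma\|_F^2\le s$, Eq. (20) yields
$$\int u(x)u(y)\,d\mu'_\Sigma\le\eta^2+2Ds/\eta .$$
The quadratic form $A\mapsto\tau(\bar uA\bar uA)$, with $\bar u=\mathbb Eu(H_G)\succeq0$, is nonnegative. Since $J\preceq s\Sigma/(2\delta)$, it follows that
$$\int u(x)u(y)\,d\mu'_J\le\frac s{2\delta}\Big(\eta^2+\frac{2Ds}\eta\Big)\le C_\delta\,0.27^N.\tag{21}$$

*Step 4: the covariance.* For smooth $f$ with bounded derivatives, two integrations by parts give
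$$\mathrm{cov}\big[\tau f(H_G),\langle H_G,KH_G\rangle\big]=\int\frac{f'(x)-f'(y)}{x-y}\,d\mu_J .$$
Take $f(x)=\sqrt{x^2+a^2}$ and let $a\to0$. The integrand is nonnegative. Away from the origin it converges to $(1-\mathrm{sgn}\,x\,\mathrm{sgn}\,y)/(|x|+|y|)$, with $\mathrm{sgn}\,0=0$. By Fatou's lemma,
$$\mathcal C:=\mathrm{cov}\big[\tau|H_G|,\langle H_G,KH_G\rangle\big]\ge\int\Omega\,d\mu_J,$$
where
$$\Omega(x,y)=\frac{(1-\mathrm{sgn}\,x\,\mathrm{sgn}\,y)\,(1-u(x)u(y))}{|x|+|y|+2\delta}.$$

Write $1-u(x)u(y)=[1-u(y)]+[1-u(x)]u(y)$, and write the reciprocal of the denominator as $\int_0^\infty e^{-2\delta t}e^{-t|x|}e^{-t|y|}dt$. This expresses $\Omega$ as an integral, with weight $e^{-2\delta t}$, of four products. In each product, one factor is $(1-u)e^{-t|\cdot|}$ or $\mathrm{sgn}\cdot(1-u)e^{-t|\cdot|}$, which is $(1/\eta+t)$-Lipschitz. The other factor is bounded by one. Since $\|J\|_F\le s\sqrt T$, Eq. (20) gives
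$$\Big|\int\Omega\,d(\mu_J-\mu_J')\Big|\le C_\delta\,Ds^{3/2}\eta^{-1}\sqrt T\le C_\delta\,0.46^N\sqrt T .$$

Under $\mu'_J$, the term containing $\mathrm{sgn}\,x\,\mathrm{sgn}\,y$ integrates to zero. Let $\mathcal L$ be the random positive operator $A\mapsto|H_G|A+A|H_G'|+2\delta A$ on complex matrices. Its mean is $K^{-1}$, so operator convexity of the inverse gives
$$\int\frac{d\mu'_J}{|x|+|y|+2\delta}=\mathbb E\,\mathrm{tr}(\mathcal L^{-1}J)\ge\mathrm{tr}(KJ)=T .$$
Combining these facts with (21) and (19),
$$\mathcal C\ge T-C_\delta\big(0.46^N\sqrt T+0.27^N\big)=(1-o(1))T .$$
Therefore
$$\mathrm{var}\,\tau|H_G|\ge\frac{\mathcal C^2}{2T}\ge(1-o(1))\frac T2.\tag{22}$$
Insert (19), let $N\to\infty$ and then $\delta\to0$, and use (2). This proves (16).

*Step 5: the GHZ bound.* Take $\delta=1$ and $\Theta=(\phi_0+\phi_3)^{\otimes N}$ in (18). By (13) and (14),
$$\mathrm{tr}\,\Sigma\Theta\ge\mathrm{Tr}\big[\hat\rho\,(0.28I+0.02\sigma_3)^{\otimes N}\big]-0.6^Ns\ge\big(\tfrac12-o(1)\big)\,0.3^N,$$
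and $\mathcal E_{\Theta^2}(I)=(0.3I+0.08\sigma_3)^{\otimes N}$. Next,
$$W^2\preceq2I+2\,\mathbb EH_G^2,\qquad\mathbb EH_G^2\preceq\frac1n\sum_i\mathbb EB_i^2=\sum_P5^{-w(P)}c_PP .$$
Consequently
$$\tau\big[W^2\mathcal E_{\Theta^2}(I)\big]\le2\cdot0.3^N+2\,\mathrm{Tr}\big[\hat\rho\,(0.3I+0.016\sigma_3)^{\otimes N}\big]\le4\cdot0.316^N .$$
So $T\ge c\,(0.09/0.316)^N$. Equations (22) and (2) give (17). ∎

By Theorems 8 and 9, for $S\ge8^N$ the minimum of $\mathrm{var}\|\Delta\hat\rho\|_{\rm Tr}$ over all states is of order exactly $(14/15)^N/S$. Since $75/79>14/15$, Theorem 8 cannot hold without some hypothesis on the state.

### D. Other directions

We have not determined the best constant in (16), which lies between $1/8$ and $32/(9\pi^2)\approx0.36$. We also do not know the exact exponential rate for the GHZ state. The shot thresholds come from our Gaussian comparisons and are unlikely to be optimal, particularly in Theorem 9. Finally, Theorem 3 allows arbitrary weights, so it may be useful for block-wise and shallow-circuit measurements.

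## VI. Conclusions

For flat states, the spectral fluctuations of the QWC reconstruction error are governed by the Pauli channel with eigenvalues $(-1/5)^{w(Q)}$. The negative sign amplifies the even modes and suppresses the odd ones, up to order $\log_5N$. The trace distance is dominated by the second mode and is asymptotically Gaussian, with variance $\frac{32}{9\pi^2S}(14/15)^N$. At large shot counts no state has a variance of smaller order. GUE substitution thus gives the correct error bars for the naïve protocol, but for the QWC protocol its error bars are exponentially too narrow.

## Appendix A: Replacing shots by Gaussians

We complete the proof of Theorem 6 by Lindeberg's method. Let $\Sigma_i$ be the covariance of $Z_i$, so that $\sum_i\Sigma_i=\Sigma$ and $\mathrm{tr}\,\Sigma_i\le1/n$. Let $Z_i^G$ be independent centred Gaussians with these covariances.

Both $Z_i$ and $Z_i^G$ are diagonal in the measurement basis of shot $i$. Also $\tau|B_i|^3=(36/10^{3/2})^N\le1.139^N$. For $Z\in\{Z_i,Z_i^G\}$ and deterministic Hermitian $A$, it follows that
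$$\begin{gathered}\mathbb E\|Z\|_2^6\le Cn^{-3},\qquad\big[\mathbb E(\tau|Z|^3)^2\big]^{1/2}\le C\,1.139^Nn^{-3/2},\\ \mathbb E|\langle A,Z\rangle|^3\le Cn^{-1/2}\|A\|_2\langle A,\Sigma_iA\rangle .\end{gathered}\tag{A1}$$
For $Z_i$ these follow from boundedness. For $Z_i^G$ they follow from the equivalence of Gaussian moments, applied to each diagonal entry in the first two bounds.

Form $H(t)$ by replacing each $Z_i$ with $Z_i^G$ independently with probability $t$. Let $Y_i$ be $H(t)$ with its $i$th summand deleted. Put
$$F(A)=\frac{\tau f(A)-\mathbb E\tau f(H_G)}{\sqrt v},$$
and let $\varphi(x)$ be $x$, $x^2$ or $e^{i\theta x}$ with $\theta$ fixed. Then
$$\frac d{dt}\mathbb E\varphi(F(H(t)))=\sum_i\mathbb E\big[\varphi(F(Y_i+Z_i^G))-\varphi(F(Y_i+Z_i))\big].$$
Expand each term about $Y_i$. The contributions of order at most two cancel.

Along the segment $Y_i+aZ$, $0\le a\le1$, the first three derivatives of $\tau f$ are bounded respectively by
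$$L_i=|\langle f'(Y_i),Z\rangle|+M_2\|Z\|_2^2,\qquad M_2\|Z\|_2^2,\qquad M_3\,\tau|Z|^3 .$$
This follows from the Fourier representation of $f'$, Duhamel's formula and Hölder's inequality. For linear $\varphi$, only the last bound is needed. So for any $h$ with finite $M_1,M_2,M_3$,
$$|\mathbb E\tau h(H)-\mathbb E\tau h(H_G)|\le CM_3(h)\,1.139^Nn^{-1/2}.\tag{A2}$$

For general $\varphi$, comparing each $f'(Y_i)$ with $f'(H(t))$ gives
$$\sum_i\mathbb E\langle f'(Y_i),\Sigma_if'(Y_i)\rangle\le2\|\Sigma\|M_1^2+2M_2^2/n\le0.3^Ne^{o(N)}.$$
Together with (A1), this implies
$$\sum_i\mathbb EL_i^2\le0.3^Ne^{o(N)},\qquad\sum_i\mathbb EL_i^3\le n^{-1/2}\,0.3^Ne^{o(N)}.$$

The third derivative of $\varphi\circ F$ is $\varphi'F'''+3\varphi''F'F''+\varphi'''(F')^3$. Here $\varphi''$ and $\varphi'''$ are bounded, and $|\varphi'(x)|\le C(1+|x|)$. On the segment, $|F|\le|F(Y_i)|+M_1\|Z\|_2/\sqrt v$. Also $\mathbb E|F(Y_i)|\le\mathbb E|F(H(t))|+M_1/\sqrt{nv}$, and $M_1/\sqrt{nv}\to0$. Summing the remainders, with Cauchy–Schwarz for the middle term, we obtain
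$$\Big|\frac d{dt}\mathbb E\varphi(F(H(t)))\Big|\le\frac{e^{o(N)}}{\sqrt n}\left[\frac{1.139^NM_3}{\sqrt v}+\frac{0.3^{N/2}M_2}{v}+\frac{0.3^N}{v^{3/2}}\right]\big(1+\mathbb E|F(H(t))|\big).$$
For $n\ge8^N$ and $v\ge c\,0.244^N$, the three terms, including the prefactor, are $O(0.96^N)$, $O(0.86^N)$ and $O(0.89^N)$.

At $t=1$ we have $\mathbb EF^2=1+o(1)$. Taking $\varphi(x)=x^2$ and applying Grönwall's inequality shows that $\mathbb EF(H(t))^2$ is bounded uniformly in $t$. Integration over $t$ then gives $\mathbb E\varphi(F(H))-\mathbb E\varphi(F(H_G))\to0$ for each of the three choices of $\varphi$. ∎
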